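# $L^p$ Approximation on the Whole Space by Sigma–Pi Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Sigma–Pi network with one hidden layer of $m$ neurons computes**

$$\sum_{j=1}^m c_j\, g\Big(\lambda_j\prod_{k=1}^n (x_k-\theta_{jk})\Big).$$

**The activations $g$ that make such networks dense on compact sets are known. We solve the corresponding problem in $L^p(\mathbb R^n)$, for $n\ge2$, $1<p<\infty$ and every $g$ whose neurons are locally $p$-integrable. Ordinary networks with one hidden layer are never dense in this space. Sigma–Pi networks are dense exactly when some finite combination of dilates of $g$ satisfies an explicit Dini-type condition and lies outside the span of the functions $t^k\ln^j|t|$, $j<n$. The usual sigmoids and ReLU pass this test, while $\cos|t|^\alpha$, $\alpha>0$, passes exactly when $\alpha<1/n$. We also determine when a nonzero network can have compact support. For smooth nonpolynomial activations with suitable derivative bounds, such as the logistic function, one hidden layer attains every polynomial rate of best $m$-term approximation by tensor-product wavelets, with no logarithmic loss.**

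***Index Terms*—Besov space, invariant ideal, localized approximation, $L^p$ approximation, Sigma–Pi network.**

## I. Introduction

A basic question about a network architecture is which activations make it a universal approximator. Throughout, $n\ge2$ and $\pi(x)=x_1\cdots x_n$. A *network* with activation $g:\mathbb R\to\mathbb R$ is a function

$$F(x)=\sum_{j=1}^m c_j\,g\big(\lambda_j\pi(x-\theta_j)\big),\qquad c_j\in\mathbb R,\quad \lambda_j\ne0,\quad \theta_j\in\mathbb R^n. \tag{1}$$

On compact sets the question is settled. Let

$$\mathcal E=\operatorname{span}\{t^k\ln^j|t| : k=0,1,2,\dots,\ \ j=0,\dots,n-1\}. \tag{2}$$

Following Pinkus [2] and Chen and Wu [3], who treated continuous activations, Luo and Shen [1] showed that for $g\in L^p_{loc}(\mathbb R)$ the networks are dense in $L^p(K)$ for all compact $K$ exactly when $g\notin\mathcal E$. This parallels the theorem of [4] on sums of ridge functions $g(a\cdot x-b)$. It does not show what is gained by multiplying the inputs.

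The gain appears when the approximation must be localized. A finite sum of ridge functions is annihilated by a product of difference operators, and difference operators are injective on $L^p(\mathbb R^n)$ for $p<\infty$. Hence no nonzero sum of ridge functions belongs to $L^p(\mathbb R^n)$, whatever the activation. This lack of localization is a standard argument for additional hidden layers [5], [6].

A nonzero Sigma–Pi neuron is not in $L^p(\mathbb R^n)$ either, but several neurons can cancel at infinity. The purpose of this paper is to determine exactly when they can, assuming only that each neuron is locally $p$-integrable. For $1<p<\infty$ this gives a necessary and sufficient condition for density in $L^p(\mathbb R^n)$. For a class of smooth activations that includes the usual sigmoids, it also leads to spatially adaptive rates that ridge functions cannot attain even on a cube.

The main difficulty is necessity, because the thresholds are arbitrary and $g$ may be rough and may grow arbitrarily fast. We overcome it algebraically, by showing that any cancellation between neurons can be replaced by iterated differences along the coordinate axes. Section II states the results, Section III contains the lemmas, and Section IV completes the proofs.

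## II. Main Results

Functions that agree a.e. are identified. Put $\hat g=g\circ\pi$, and let $\mathcal D(g)$ be the linear span of the dilates $g(\lambda t)$, $\lambda\neq0$. We call a measurable $g$ *$p$-admissible* if $\hat g\in L^p_{loc}(\mathbb R^n)$. Since

$$\int_{[-R,R]^n}|\hat g|^p\,dx=\frac{2^{n-1}}{(n-1)!}\int_{|t|<R^n}|g(t)|^p\ln^{n-1}\frac{R^n}{|t|}\,dt, \tag{3}$$

this is local $p$-integrability of $g$ with a logarithmic weight at $0$. Write $\Delta_s^rh(t)=\sum_{i=0}^r(-1)^{r-i}\binom ri h(t+is)$.

**Theorem 1:** Let $1\le p<\infty$ and let $g$ be $p$-admissible. The following statements are equivalent:

1) some nonzero network belongs to $L^p(\mathbb R^n)$;
2) there are $h\in\mathcal D(g)\setminus\mathcal E$ and an integer $r\ge1$ such that

$$\int_1^\infty\!\!\int_{|t|<y^n}\big|\Delta^r_{t/y}h(t)\big|^p\,\ln^{n-2}\frac{y^n}{|t|}\;dt\,\frac{dy}{y}<\infty. \tag{4}$$

If $p>1$, they are also equivalent to:

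3) the networks that belong to $L^p(\mathbb R^n)$ are dense in $L^p(\mathbb R^n)$.

For bounded $t$, (4) is a Dini-type smoothness condition. For large $t$, it measures how far $h$ is from a polynomial on intervals of length up to about $|t|^{1-1/n}$.

**Corollary 2:** Let $1<p<\infty$.

1) Density in $L^p(\mathbb R^n)$ holds if $g\in C^\infty(\mathbb R\setminus\{0\})$, $g\notin\mathcal E$, and there are $d\ge0$ and $0\le\alpha<1/n$ such that

$$|t^rg^{(r)}(t)|\le C_r(1+|t|)^{d+\alpha r},\qquad t\ne0,\quad r=0,1,2,\dots. \tag{5}$$

2) For $g(t)=\cos|t|^\alpha$ with $\alpha>0$, density holds if and only if $\alpha<1/n$.

Part 1) covers the Heaviside, ReLU, logistic, tanh, arctan, softplus and Gaussian activations. The next theorem describes exact cancellation. Here $t_+^0$ is the Heaviside function.

**Theorem 3:**

1) Let $h_1,\dots,h_m$ be $1$-admissible and let $\theta_1,\dots,\theta_m$ be distinct. If $\sum_j h_j(\pi(x-\theta_j))=0$ a.e. on $\mathbb R^n$, then every $h_j$ belongs to $\mathcal E$.
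2) Let $g$ be $1$-admissible. A nonzero network with compact support exists if and only if $\mathcal D(g)$ contains $t_+^k+e(t)$ for some integer $k\ge0$ and some $e\in\mathcal E$.

To state the rates, fix $1<p<\infty$. Let $\psi$ be the Meyer wavelet, $\varphi$ its scaling function, and $W(x)=\psi(x_1)\cdots\psi(x_n)$. For a function $V$ and $\nu=(j,l)\in\mathbb Z^n\times\mathbb Z^n$, put

$$V_\nu(x)=V(2^{j_1}x_1-l_1,\dots,2^{j_n}x_n-l_n).$$

Let $E_k^w(f)$ be the distance in $L^p(\mathbb R^n)$ from $f$ to the combinations of at most $k$ of the $W_\nu$. Let $E_m(f)$ be its distance to the networks with at most $m$ neurons.

**Theorem 4:** Let $1<p<\infty$, and let $g\in C^\infty(\mathbb R)$ be a nonpolynomial function satisfying (5) with $\alpha<1/n$. For each $\gamma>0$ there is $C=C(g,n,p,\gamma)$ such that, for all $f\in L^p(\mathbb R^n)$ and $m\ge1$,

$$E_m(f)\le C\,m^{-\gamma}\max_{0\le k\le m}(k+1)^\gamma E_k^w(f). \tag{6}$$

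Put $1/\tau=\gamma+1/p$. Let $\|f\|_{\mathcal B^\gamma}$ be the $\ell^\tau$ quasi-norm of the coefficients of $f$ in the usual isotropic Meyer basis, normalized in $L^p$. The resulting space $\mathcal B^\gamma$ is the homogeneous Besov space $\dot B^{n\gamma}_{\tau,\tau}(\mathbb R^n)$.

**Corollary 5:** Under the assumptions of Theorem 4, the following hold.

1) $E_m(f)\le Cm^{-\gamma}\|f\|_{\mathcal B^\gamma}$ for $f\in\mathcal B^\gamma$.
2) Let $p=2$, and let the coefficients of $f$ in the normalized basis $\{W_\nu\}$ belong to $\ell^\tau$ (dominating mixed smoothness $\gamma$). Then $E_m(f)=O(m^{-\gamma})$.
3) There is $c>0$ such that, for every $m$, some $f$ in the unit ball of $\mathcal B^\gamma$ has distance at least $c$ in $L^p([-1,1]^n)$ from all sums of $m$ locally integrable ridge functions.

**Remark 6:** The criteria in [1]–[3] concern compact sets and give no rates. For ridge networks on unbounded domains, see [6] for $L^p$ and [7] for the uniform norm. Adaptive Besov rates are known for units that are themselves localized [11], [12], and for deep ReLU networks on a cube [13].

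Several ideas below have precedents. Differences over the vertices of a box appear in Lenze's Sigma–Pi operators [8]. Lemma 2 is in the tradition of Bergman's work on invariant ideals [9], and Kari and Szabados [10] obtained products of binomials from invariance under scalar dilations. Lemma 5 follows Gelfand's proof of Wiener's lemma, and the differential equation in Lemma 7 is the one used in [1]. Replacing wavelets by combinations of a given function, and spending more terms on the larger coefficients, are ideas from [11] and [12].

## III. Some Notations and Lemmas

We allow complex scalars and take real parts at the end. The Fourier transform is denoted by $\mathcal F$ and the unit vectors by $\mathbf e_k$. Let $T$ be the group of matrices $A=\operatorname{diag}(a_1,\dots,a_n)$ with all $a_k>0$ and $\det A=1$. Let $\mathcal R$ be the convolution ring of finitely supported measures on $\mathbb R^n$, and let $A\sigma$ be the image of $\sigma\in\mathcal R$ under $A$. Since $\hat h\circ A=\hat h$, we have

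$$(A\sigma)*\hat h=(\sigma*\hat h)\circ A^{-1},\qquad A\in T. \tag{7}$$

Let $\mathcal S$ be the set of finite convolution products of the measures $\delta_0-\delta_{s\mathbf e_k}$, $s>0$. A *box difference of order $r\geq1$* is such a product with exactly $r$ factors for each $k$. Every member of $\mathcal S$ divides a box difference.

Let $\mathcal M_j$ be the space of compactly supported measures on $\mathbb R$ that annihilate the polynomials of degree less than $j$. Finally, put

$$\|V\|_{(N)}=\max_{|\beta|\le N}\sup_x\,(1+|x|)^N|\partial^\beta V(x)|,\qquad L=3n+1.$$

Besides standard facts on distributions and Banach algebras [17], we quote only the following.

**Lemma 1 [14]–[16]:** Let $1<p<\infty$.

1) If $e\in C^1(\mathbb R)$, $\int e=0$ and $|e(x)|+|e'(x)|\le(1+|x|)^{-2}$, then for all finite sums
$$\Big\|\sum c_{jl}\,e(2^j\cdot-l)\Big\|_p\le C\Big\|\sum c_{jl}\,\psi(2^j\cdot-l)\Big\|_p.$$
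2) Keeping the $k\ge0$ largest terms of the isotropic expansion of $f\in\mathcal B^\gamma$ leaves an $L^p$ error of at most $C(k+1)^{-\gamma}\|f\|_{\mathcal B^\gamma}$.

**Lemma 2:** Every nonzero $T$-invariant ideal $I$ of $\mathcal R$ contains a box difference.

*Proof:* The set $J=\{\sigma:\kappa*\sigma\in I\text{ for some }\kappa\in\mathcal S\}$ is a nonzero $T$-invariant ideal. We must show that $\delta_0\in J$.

For $\sigma\ne0$, let $N_k\subset\mathbb R$ be the $\mathbb Q$-span of the $k$th coordinates of the points of $\operatorname{supp}\sigma$. Choose a nonzero $\sigma\in J$ for which $d=\sum_k\dim_{\mathbb Q}N_k$ is least. If $d=0$, we are done. Suppose that $d\ge1$.

By a lattice we mean a product $\Lambda=\Lambda_1\times\dots\times\Lambda_n$, where $\Lambda_k$ is a finitely generated group spanning $N_k$. After bases of the $\Lambda_k$ are chosen, the subring $\mathbb C[\Lambda]$ of $\mathcal R$ is a Laurent polynomial ring in $d$ variables. In particular, it has unique factorization.

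Fix a lattice $\Lambda^0\supset\operatorname{supp}\sigma$, and let $\ell$ be the number of irreducible factors of $\sigma$ in $\mathbb C[\Lambda^0]$. Take $B=\operatorname{diag}(b_k)\in T$ with distinct rational entries. Choose a finite set $\mathcal A\subset T$ of rational matrices that contains

- the powers $B^0,\dots,B^\ell$, and
- for each $k$ and each integer $1\le a\le\#\operatorname{supp}\sigma$, a matrix whose $k$th entry is $a$.

Let $\Lambda$ be a lattice containing all $A\Lambda^0$, $A\in\mathcal A$. Consider an irreducible $q\in\mathbb C[\Lambda]$ that divides all $A\sigma$, $A\in\mathcal A$.

*Step 1: a translate of $q$ is supported on a coordinate axis.* For each $i\le\ell$, the element $q$ divides $B^i\sigma_i$ for some irreducible factor $\sigma_i$ of $\sigma$. The characters of the finite group $\Lambda/B^i\Lambda^0$ act on $\mathbb C[\Lambda]$ by pointwise multiplication. These maps are ring automorphisms and preserve supports. The product $\tilde q$ of all the images of $q$ lies in $\mathbb C[B^i\Lambda^0]$, where $B^i\sigma_i$ is irreducible.

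We claim that $B^i\sigma_i$ divides $\tilde q$. Otherwise, multiplication by $\tilde q$ would be injective modulo $B^i\sigma_i$ in that ring, and hence also in the free module $\mathbb C[\Lambda]$. But it kills the nonzero class of $B^i\sigma_i/q$. Thus $B^i\sigma_i$ is, up to a unit, a product of $n_i\ge1$ factors, each having the same support as $q$.

Let $\phi$ be a $\mathbb Q$-linear functional on $N_k$, applied to the $k$th coordinate. Let $w_\phi$ of a nonzero element be the maximum of $\phi$ on its support minus the minimum. This width is additive under convolution, so

$$b_k^i\,w_\phi(\sigma_i)=n_i\,w_\phi(q).$$

There are $i<i'$ with $\sigma_i=\sigma_{i'}$. Therefore $w_\phi(q)\ne0$ forces $b_k^{i'-i}=n_{i'}/n_i$, which can hold for only one $k$. All other coordinates are constant on $\operatorname{supp}q$. We may thus assume that $q$ is supported on the $k$th axis.

*Step 2: $q$ divides a member of $\mathcal S$.* Take a nonzero restriction of $\sigma$ to a line parallel to that axis, and project it onto the axis. This gives $\sum_{j=1}^{N}c_jz_j$, where $c_j\neq0$ and the $z_j=\delta_{s_j\mathbf e_k}$ are distinct. Since $q$ is supported on the axis, it divides the restriction of each $A\sigma$ to each such line. By the choice of $\mathcal A$, it divides $\sum_jc_jz_j^a$ for $a=1,\dots,N$. The corresponding Vandermonde determinant therefore vanishes in the domain $\mathbb C[\Lambda]/(q)$. So $q$ divides some $z_i-z_j$ with $i\neq j$, which is a unit times a member of $\mathcal S$.

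*Step 3: elimination of a variable.* By Step 2, the greatest common divisor $q_0$ of the $A\sigma$ divides a member of $\mathcal S$. Hence all the quotients $A\sigma/q_0$ belong to $J$. By Gauss's lemma they are coprime as Laurent polynomials in one of the $d$ variables, over the fraction field of the others. Clearing denominators in a Bézout identity gives a nonzero element of $J$ in the other $d-1$ variables. This contradicts the choice of $\sigma$. ■

**Lemma 3:** Let $X$ be a linear space of functions on $\mathbb R^n$ that is invariant under translations and under $T$. Suppose that $F=\sum_{j=1}^m\hat h_j(\cdot-\theta_j)\in X$, with distinct $\theta_j$. Then there is a box difference $\kappa$ such that $\kappa*\hat h_j\in X$ for all $j$.

*Proof:* By (7), the set $I=\{\sigma\in\mathcal R:\sigma*\hat h_j\in X\text{ for all }j\}$ is a $T$-invariant ideal. For $A\in T$,

$$\sum_j\delta_{A^i\theta_j}*\hat h_j=F\circ A^{-i}\in X,\qquad i=1,\dots,m.$$

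By Cramer's rule, $\det(\delta_{A^i\theta_j})\in I$. This determinant is a signed sum of unit masses at the points $\sum_iA^i\theta_{\varsigma(i)}$, where $\varsigma$ runs over the permutations. If $\varsigma$ is not the identity, then for some $k$ the $k$th coordinate of $\sum_iA^i(\theta_{\varsigma(i)}-\theta_i)$ is a nonzero polynomial in $a_k$. For almost every $A$, the term of the identity permutation therefore does not cancel. So $I\ne0$, and Lemma 2 applies. ■

In Lemmas 4–6, we assume that $1\le p<\infty$, that $u=\hat h\in L^p_{loc}(\mathbb R^n)$, and that $\kappa*u\in L^p(\mathbb R^n)$ for a box difference $\kappa$ of order $r$.

**Lemma 4:** There is an integer $b\geq0$ such that $(1+|x|)^{-b}u\in L^p(\mathbb R^n)$.

*Proof:* Let $\operatorname{supp}\kappa\subset[0,c]^n$, and put $u_+=u1_{[0,\infty)^n}$ and $M(R)=1+\|u\|_{L^p([0,R]^n)}$. A function $v$ supported in $[0,\infty)^n$ satisfies

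$$v=\sum_{i\ge0}\delta_{is\mathbf e_k}*(\delta_0-\delta_{s\mathbf e_k})*v,$$

and at most $1+R/s$ terms are nonzero on $[0,R]^n$. Applying this to each factor of $\kappa$ gives, for $R\geq1$,

$$\|u\|_{L^p([0,R]^n)}\le CR^{nr}\|\kappa*u_+\|_{L^p([0,R]^n)}.$$

Where all $x_k>c$, we have $\kappa*u_+=\kappa*u$. Elsewhere in the cube, $\kappa*u_+$ involves only the values of $u$ on the $n$ boxes $\{x\in[0,R]^n:x_k\le c\}$. For $R\geq c$, an element of $T$ maps each of these boxes onto the cube of side $(cR^{n-1})^{1/n}$. Hence, for large $R$,

$$M(R)\le R^{nr+1}M(R^{1-1/(2n)}).$$

Iteration gives $M(R)\le CR^{2n(nr+1)}$. The same argument applies to $h(-t)$, and these two cases cover all orthants. ■

**Lemma 5:** If $\mu_1,\dots,\mu_n\in\mathcal M_r$, then $(\mu_1\otimes\dots\otimes\mu_n)*u\in L^p(\mathbb R^n)$.

*Proof:* Let $\mathfrak M$ be the Banach algebra of measures with $\int(1+|x|)^b\,d|\mu|<\infty$. It acts by convolution on the weighted space of Lemma 4. On $\mathbb R$, put

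$$\omega=\delta_0-e^{-x}1_{x>0}\,dx,\qquad \beta_s=\delta_0-\delta_s+1_{[0,s]}\,dx.$$

Then $\mathcal F\omega(\xi)=i\xi/(1+i\xi)$ and $\omega*\beta_s=\delta_0-\delta_s$. Every $\mu\in\mathcal M_r$ is the convolution of $\omega^{*r}$ with the compactly supported measure $(1+\partial^{-1})^r\mu$, where $\partial^{-1}$ is integration from $-\infty$. It is thus enough to show that $w=(\omega^{*r})^{\otimes n}*u$ belongs to $L^p$.

Let $s_{k1},\dots,s_{kr}$ be the steps of $\kappa$ along the $k$th axis. Put

$$\beta_{k,a}=\beta_{as_{k1}}*\dots*\beta_{as_{kr}},\qquad \beta_A=\beta_{1,a_1}\otimes\dots\otimes\beta_{n,a_n}.$$

By (7), $\beta_A*w=(\kappa*u)\circ A^{-1}$, whose $L^p$ norm does not depend on $A\in T$. So the ideal $\mathfrak J=\{\mu\in\mathfrak M:\mu*w\in L^p\}$ contains $\int\beta_A\,d\rho(A)$ for every compactly supported probability measure $\rho$ on $T$.

Suppose that $w\notin L^p$. Then $\mathfrak J$ is proper, so some character $\chi$ of $\mathfrak M$ vanishes on it. Let $\mathfrak L_k\subset\mathfrak M$ consist of the measures on the $k$th axis that have a density, and let $Z=\{k:\chi|_{\mathfrak L_k}=0\}$. For $k\notin Z$, choose $f_k\in\mathfrak L_k$ with $\chi(f_k)=1$. Because the weight is polynomial, there is a real $\xi_k$ such that $\chi(\mu)=\mathcal F\mu(\xi_k)$ for all $\mu\in\mathfrak M$ on that axis.

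Note that $\beta_{k,a}$ is the sum of three parts: $\delta_0$, finitely many atoms at points $av$ with fixed $v>0$, and a measure with a density.

*Case I: there is an index $l\notin Z$.* For $k\notin Z$, the number $\mathcal F\beta_{k,a}(\xi_k)$ vanishes for at most countably many $a$. Choose $A^0\in T$ with

$$P=\prod_{k\notin Z}\mathcal F\beta_{k,a_k^0}(\xi_k)\ne0.$$

Define $\rho$ as follows. The entries $a_k$, $k\in Z$, are independent and uniform on $[a_k^0,a_k^0+\varepsilon]$. The entry $a_l$ is determined by $\det A=1$, and the remaining entries are those of $A^0$.

For $k\in Z$, the average of $\beta_{k,a_k}$ lies in $\delta_0+\mathfrak L_k$, so $\chi$ takes the value $1$ on it. The map $a\mapsto f_l*\beta_{l,a}$ is norm continuous, so we may replace $a_l$ by $a_l^0$ with an error that tends to zero. Thus

$$0=\chi\Big(f_l*\int\beta_A\,d\rho\Big)=P+o(1)\qquad(\varepsilon\to0),$$

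a contradiction.

*Case II: $Z=\{1,\dots,n\}$.* By density of tensor products, $\chi$ vanishes on every measure that has a density on a coordinate subspace of positive dimension. Take $\rho$ absolutely continuous on $T$, multiply out the three parts of the $\beta_{k,a_k}$, and average. Any proper subset of the entries of $A$ has an absolutely continuous distribution. Hence each resulting term is $\delta_0$, or has a density on such a subspace, or is a multiple of

$$\sigma_v=\int\delta_{Av}\,d\rho(A),\qquad v\in(0,\infty)^n.$$

The measure $\sigma_v$ has a density on the hypersurface $Tv$. The normal to this hypersurface at $x$ is $(1/x_1,\dots,1/x_n)$, so distinct points have distinct tangent planes. The map $(x,y)\mapsto x+y$ is therefore a submersion off the diagonal of $Tv\times Tv$, and $\sigma_v*\sigma_v$ has a density on $\mathbb R^n$. It follows that $\chi(\sigma_v)^2=0$. Consequently $\chi(\int\beta_A\,d\rho)=\chi(\delta_0)=1$, again a contradiction. ■

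**Lemma 6:** The function $h$ satisfies (4) with $nr+b$ in place of $r$.

*Proof:* Let $\Omega=\{x:x_n>1,\ |x_k|<x_n\text{ for }k<n\}$. Put $y=x_n$ and $t=\pi(x)$, and apply (3) in $n-1$ variables. This shows that (4), with differences of order $N$, is equivalent to

$$\Delta^N_{\mathbf e_n}u\in L^p(\Omega). \tag{8}$$

We prove the following claim. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ with $\mu_k\in\mathcal M_{j_k}$, where $0\le j_k\le r$ for $k<n$. Let $0\le i\le b$ be an integer, and put

$$D=(b-i)+\sum_{k<n}(r-j_k).$$

If $j_n\ge r+D$, then $x_n^{-i}(\mu*u)\in L^p(\Omega)$. The choice $i=0$ and $\mu_k=\delta_0$ for $k<n$ gives (8) with $N=nr+b$.

We use induction on $D$. If $i=b$, the claim follows from Lemma 4. If $j_k=r$ for all $k<n$, it follows from Lemma 5. Otherwise $i<b$, and $j_k<r$ for some $k<n$.

Choose $\phi\in C_c^\infty(\mathbb R)$ with the same moments of order less than $r$ as $\mu_k$. The induction hypothesis applies when $\mu_k$ is replaced by $\mu_k-\phi\in\mathcal M_r$, so we may assume that $\mu_k=\phi$. Write $\mu_n=\zeta'$ with $\zeta\in\mathcal M_{j_n-1}$, and let $\eta$ be $\mu$ with its last factor replaced by $\zeta$.

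Invariance under $T$ gives $x_n\partial_nu=x_k\partial_ku$ in the sense of distributions. Convolving this identity with $\eta$, we obtain

$$x_n(\mu*u)=x_k(\partial_k\eta*u)+\partial_n(x_n\eta)*u-\partial_k(x_k\eta)*u. \tag{9}$$

The three kernels on the right are tensor products whose last factors lie in $\mathcal M_{j_n-1}$. The first has its $k$th factor in $\mathcal M_{j_k+1}$, so the induction hypothesis applies to it with exponent $i$. The other two have their $k$th factors in $\mathcal M_{j_k}$, so it applies to them with exponent $i+1$. Divide (9) by $x_n^{i+1}$ and use $|x_k|<x_n$ on $\Omega$. ■

**Lemma 7:** Let $h$ be $1$-admissible.

1) If $h\in\mathcal E$, then all box differences of sufficiently high order annihilate $\hat h$.
2) Suppose that $h\notin\mathcal E$ and that $F=\kappa*\hat h$ has compact support, where $\kappa$ is a box difference. Then $F\ne0$, and $\mathcal D(h)$ contains $t_+^k+e$ for some $k\geq0$ and $e\in\mathcal E$.

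*Proof:* 1) Expand $\pi(x)^k(\sum_i\ln|x_i|)^j$. Since $j<n$, each term omits some $\ln|x_i|$ and is a polynomial of degree $k$ in that variable. It is therefore annihilated by box differences of order $N>k$, and also by $(\partial_1\cdots\partial_n)^N$.

2) By Lemma 4 with $p=1$, the function $u=\hat h$ is tempered. Let $r$ be the order of $\kappa$, and put $K=\mathcal F\kappa$. By (7), $(A\kappa)*F=\kappa*(F\circ A^{-1})$. Hence the meromorphic function $Q=\pi^r\mathcal FF/K$ on $\mathbb C^n$ is $T$-invariant. Its poles can lie only on countably many hyperplanes $\xi_k=c$ with $c\ne0$. Every point can be moved off these hyperplanes by an element of $T$, so $Q$ is entire.

Around each point there is a product of circles of radii at most $1$ on which $|K|$ exceeds a fixed positive constant. By the maximum principle and the Paley–Wiener–Schwartz theorem, $Q$ is the Fourier transform of a compactly supported distribution. Its support is bounded and $T$-invariant, hence contained in $\{0\}$. So $Q$ is a polynomial.

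The distribution $\pi^r\mathcal Fu-Q$ is $T$-invariant and is annihilated by $K$. It is therefore supported in $\{\pi=0\}$. Having finite order, it is annihilated by a power of $\pi$. Thus, for all large $N$, the distribution $(\partial_1\cdots\partial_n)^Nu$ is supported at the origin, and it vanishes if $F=0$.

Off the coordinate hyperplanes this says that

$$\prod_{k=0}^{N-1}\Big(t\frac d{dt}-k\Big)^nh=0\qquad(t\ne0).$$

So $h$ agrees on each half-line with a member of $\mathcal E$. Write $h=e_0+h_+$, where $e_0\in\mathcal E$ and $h_+\ne0$ vanishes for $t<0$. The functions $h_+(2^it)$, $i\geq0$, span a finite-dimensional space. This space contains an eigenfunction of the dilation $t\mapsto2t$, necessarily a multiple of some $t_+^k$. Hence $t_+^k+e\in\mathcal D(h)$ for some $e\in\mathcal E$.

If $F=0$, then $(\partial_1\cdots\partial_n)^N$ annihilates $\hat f$ for all $f\in\mathcal D(h)$. For large $N$ it would then annihilate

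$$2\pi(x)_+^k-\pi(x)^k=\prod_i x_i^k\operatorname{sgn}x_i. \tag{10}$$

This is impossible, since no distributional derivative of $x^k\operatorname{sgn}x$ is zero. ■

Call a function *balanced* if its integral over every line parallel to a coordinate axis is zero. The wavelet $W$ is balanced.

**Lemma 8:** Let $g$ be as in Theorem 4, and let $r\geq1$ be an integer. For every integer $K\ge1$ there is a balanced network $\Phi^K$ with at most $K$ neurons such that $\|W-\Phi^K\|_{(L)}\le CK^{-r}$, where $C$ does not depend on $K$.

*Proof:* The network $\Psi_M=\prod_k\Delta_{\mathbf e_k}^M\hat g$ is nonzero by Lemma 7, because the smooth members of $\mathcal E$ are polynomials. Put $G(t)=t^Mg^{(M)}(t)$. Then $\partial_k^M\hat g=x_k^{-M}\hat G$, and by (5) each derivative of $G$ is $O((1+|t|)^{d+\alpha M})$. For large $x$, choose $k$ with $|x_k|$ largest, and estimate $\Delta^M_{\mathbf e_k}$ by $\partial_k^M$. This gives

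$$|\partial^\beta\Psi_M(x)|\le C|x|^{-(1-n\alpha)M+nd+n|\beta|}.$$

Since $n\alpha<1$, for each $N$ we have $\|\Psi_M\|_{(N)}<\infty$ for all large $M$.

Put $N=L+2nr$, and fix $M$ with $\|\Psi_{M-1}\|_{(N)}<\infty$. Then $\Psi=\Psi_M$ is balanced and $\|\Psi\|_{(N)}<\infty$. For every $M'>M$,

$$\mathcal F\Psi_{M'}(\xi)=\prod_k(e^{i\xi_k}-1)^{M'-M}\,\mathcal F\Psi(\xi).$$

So $\mathcal F\Psi$ is $C^\infty$ wherever all $e^{i\xi_k}\ne1$. Choose an open ball $O$ in that set on which $\mathcal F\Psi\ne0$.

The support of $\mathcal FW$ is a compact subset of $\{\pi\ne0\}$. By a partition of unity, $W$ is a finite sum of functions $V\circ A$, where $A$ is an invertible diagonal matrix and $\mathcal FV\in C_c^\infty(O)$. Each such $V$ equals $\Psi*\eta$ for a Schwartz function $\eta$. For $0<\varepsilon<1$, consider

$$V^\varepsilon=\varepsilon^n\sum_{y\in\varepsilon\mathbb Z^n,\ |y|\le1/\varepsilon}\eta(y)\Psi(\cdot-y).$$

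This is a balanced network with $O(\varepsilon^{-2n})$ neurons.

For $|\beta|\le L$, the derivatives of $y\mapsto\eta(y)\partial^\beta\Psi(x-y)$ up to order $2nr$ have $L^1$ norms $O((1+|x|)^{-N})$. By Poisson summation, the full lattice sum differs from the integral by $O(\varepsilon^{2nr}(1+|x|)^{-N})$. The terms with $|y|>1/\varepsilon$ satisfy the same bound, because $\eta$ decreases rapidly. Hence $\|V-V^\varepsilon\|_{(L)}=O(\varepsilon^{2nr})$. For large $K$, take $\varepsilon$ to be a suitable multiple of $K^{-1/(2n)}$. For the remaining $K$, take $\Phi^K=0$. ■

**Lemma 9:** Let $1<p<\infty$, and let $V$ be balanced with $\|V\|_{(L)}<\infty$. Then, for all finite sums,

$$\Big\|\sum c_\nu V_\nu\Big\|_p\le C\|V\|_{(L)}\Big\|\sum c_\nu W_\nu\Big\|_p.$$

*Proof:* Choose a real $\phi\in C_c^\infty(-1,1)$ with $\sum_{a\in\mathbb Z}\phi(x-a)^2=1$, and put $e_{ab}(x)=\phi(x-a)e^{ibx}$. Expanding each $V(x)\prod_k\phi(x_k-a_k)$ in a Fourier series gives

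$$V=\sum_{a,b\in\mathbb Z^n}v_{ab}\;e_{a_1b_1}\otimes\dots\otimes e_{a_nb_n},\qquad |v_{ab}|\le \frac{C\|V\|_{(L)}}{(1+|a|)^{L}(1+|b|)^{L}}.$$

Since $V$ is balanced, the sum is unchanged when every factor $e$ is replaced by $e-(\int e)\phi^2$, which has integral zero. Apply Lemma 1, part 1), to one variable at a time. The tensor product with indices $a,b$ then satisfies the required inequality with constant $C(1+|a|)^{2n}(1+|b|)^n$. These constants are summable against $|v_{ab}|$, because $L>3n$. ■

## IV. The Proofs of the Theorems

*Proof of Theorem 1:* 1) ⟹ 2). Collect the neurons with equal thresholds, and write the network as $F=\sum_j\hat h_j(\cdot-\theta_j)$ with $h_j\in\mathcal D(g)$ and distinct $\theta_j$. By Lemma 3 with $X=L^p(\mathbb R^n)$, followed by Lemma 6, every $h_j$ satisfies (4) for some order. If all $h_j$ were in $\mathcal E$, a box difference would annihilate $F$. Differences are injective on $L^p$, so this would force $F=0$.

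2) ⟹ 1). By (8), $\Delta^r_{\mathbf e_n}\hat h\in L^p(\Omega)$. Put $s=2^{1-n}$. Composition with $\operatorname{diag}(\frac12,\dots,\frac12,2^{n-1})\in T$ shows that $\Delta^r_{s\mathbf e_n}\hat h$ is $p$-integrable on the set where $x_n>1$ and $x_n\ge\frac12\max_i|x_i|$. The function $\hat h$ is invariant under permutations of the coordinates and under changes of two signs. Hence, for every $k$ and either sign, $\Delta^r_{\pm s\mathbf e_k}\hat h$ is $p$-integrable on

$$\Omega_k^\pm=\{x:\pm x_k>1,\ \ \pm x_k\ge\tfrac12\textstyle\max_i|x_i|\}.$$

Consider the network $F=\prod_k\Delta^r_{s\mathbf e_k}\hat h$. If $x$ is large and $\pm x_k=\max_i|x_i|$, then $F(x)$ is a fixed finite combination of translates of $\Delta^r_{\pm s\mathbf e_k}\hat h$, all evaluated in $\Omega_k^\pm$. Since $F$ is also locally $p$-integrable, it belongs to $L^p(\mathbb R^n)$. By Lemma 7, $F\ne0$.

1) ⟹ 3) for $p>1$. Let $F\neq0$ be a network in $L^p$, and let $Y$ be the closure of the set of networks in $L^p$. The space $Y$ is invariant under translations and all invertible diagonal matrices. It is therefore also invariant under convolution with $L^1$ functions.

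Put $U=\{\pi\ne0\}$. The Schwartz functions with Fourier transform in $C_c^\infty(U)$ are dense in $L^q$ for $1<q<\infty$. Taking $q=p/(p-1)$ shows that $\mathcal FF$ does not vanish on all of $U$.

The diagonal group acts simply transitively on $U$. Average $F\circ A$ against a smooth, compactly supported approximate identity on this group. We obtain $G\in Y$ such that $\mathcal FG$ is smooth and not identically zero on $U$. After a dilation, $\mathcal FG$ is nonzero near any prescribed point of $U$. Every Schwartz function with spectrum sufficiently near that point has the form $G*\eta$ with $\eta$ a Schwartz function, and so belongs to $Y$. A partition of unity now gives $Y=L^p(\mathbb R^n)$.

The implication 3) ⟹ 1) is clear. ■

*Proof of Corollary 2:* 1) The function $g$ is locally bounded, hence admissible. For $y>1$ and $0<|t|<y^n$, (5) gives

$$|\Delta^r_{t/y}g(t)|\le Cy^{-r}(1+|t|)^{d+\alpha r}\le Cy^{nd-(1-n\alpha)r}.$$

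Since $\int_{|t|<y^n}\ln^{n-2}(y^n/|t|)\,dt=Cy^n$, condition (4) holds for large $r$.

2) For $\alpha<1/n$, part 1) applies. Let $\alpha\ge1/n$. A nonzero $h\in\mathcal D(g)$ has the form $\sum_jc_j\cos(\mu_j|t|^\alpha)$, with distinct $\mu_j>0$ and nonzero $c_j$. Restrict (4) to $t>1$ and $y=zt^\alpha$, $2\le z\le3$. On this set the logarithmic weight is bounded below, and

$$\Delta^r_{t/y}h(t)=\operatorname{Re}\sum_jc_j(e^{i\mu_j\alpha/z}-1)^re^{i\mu_jt^\alpha}+O(t^{-\alpha}).$$

For all but finitely many $z$, the main term is a nonzero almost periodic function of $t^\alpha$. Its modulus then exceeds a positive constant on a set of $t$ of infinite measure. So (4) fails for every $r$. ■

*Proof of Theorem 3:* Part 1) follows from Lemma 3 with $X=\{0\}$ and Lemma 7.

For the necessity in part 2), write a nonzero compactly supported network as $\sum_j\hat h_j(\cdot-\theta_j)$ with distinct $\theta_j$. As in the proof of Theorem 1, some $h_j$ lies outside $\mathcal E$. Apply Lemma 3 with $X$ the space of compactly supported functions, and then apply Lemma 7 to this $h_j$.

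For the sufficiency, let $h=t_+^k+e\in\mathcal D(g)$. By (10) and Lemma 7, for large $N$,

$$\prod_i\Delta^N_{\mathbf e_i}\hat h=\tfrac12\prod_i\Delta_1^N(x_i^k\operatorname{sgn}x_i).$$

Each factor on the right is nonzero and has compact support. ■

*Proof of Theorem 4:* Let $H$ be the maximum in (6). We may assume that $H>0$ and $m\ge7$. Let $J$ be the largest integer with $7\cdot2^J\le m$. For $0\le j\le J$, choose a combination $f_j$ of at most $2^j$ wavelets $W_\nu$ with $\|f-f_j\|_p\le2H2^{-j\gamma}$, and put $f_{-1}=0$. Then $f_j-f_{j-1}$ has at most $2^{j+1}$ terms and norm at most $CH2^{-j\gamma}$.

Use Lemma 8 with an integer $r\ge2\gamma+2$, and put $K_j=\lfloor2^{(J-j)/2}\rfloor$. In $f_j-f_{j-1}$, replace each $W_\nu$ by the network $(\Phi^{K_j})_\nu$. Summing over $j$ gives a network $F$ whose number of neurons is at most

$$\sum_{j=0}^J2^{j+1}2^{(J-j)/2}\le7\cdot2^J\le m.$$

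By Lemmas 8 and 9,

$$\|f_J-F\|_p\le CH\sum_{j=0}^J2^{-j\gamma}\,2^{-(J-j)(\gamma+1)}\le CH2^{-J\gamma}.$$

Since $2^J>m/14$, this proves (6). ■

*Proof of Corollary 5:* 1) By Theorem 4, it suffices to show that $E^w_k(f)\le C(k+1)^{-\gamma}$ when $\|f\|_{\mathcal B^\gamma}\le1$. We treat each of the $2^n-1$ types of isotropic wavelets separately. A wavelet of a given type is a product of factors $\varphi_I$ in certain variables and $\psi_I$ in the others, with dyadic intervals $I$ of equal length.

With $L^p$ normalization, for every $N$,

$$\varphi_I=\sum_{l\ge1}\ \sum_{|I'|=2^l|I|}b_{II'}\psi_{I'},\qquad |b_{II'}|\le C_N2^{-l(1-1/p)}\Big(1+\frac{\operatorname{dist}(I,I')}{|I'|}\Big)^{-N}.$$

For fixed $l$, this matrix has norm at most $C2^{-\delta l}$ on $\ell^\tau$, where $\delta=\min(1,1/\tau)-1/p>0$. This follows from the $\tau$-triangle inequality if $\tau\le1$, and from Schur's test otherwise.

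Expanding all the factors $\varphi_I$ gives $f=\sum_{\mathbf l}f_{\mathbf l}$, where the multi-index $\mathbf l$ records the values of $l$. The coefficients of $f_{\mathbf l}$ have $\ell^\tau$ quasi-norm at most $C2^{-\delta|\mathbf l|}$. The wavelets $W_\nu$ in $f_{\mathbf l}$ belong to boxes of one shape, so a single diagonal dilation carries them into the isotropic basis. Thus Lemma 1, part 2), applies to $f_{\mathbf l}$ with a uniform constant. Keep its $\lfloor k2^{-\delta|\mathbf l|/(2\gamma)}\rfloor$ largest terms. Altogether this uses $O(k)$ terms, and the error is at most $Ck^{-\gamma}\sum_{\mathbf l}2^{-\delta|\mathbf l|/2}$.

2) The normalized $W_\nu$ form an orthonormal basis. Keeping the largest coefficients gives $E_k^w(f)=O(k^{1/2-1/\tau})=O(k^{-\gamma})$, and Theorem 4 applies.

3) Fix a real $f\in C_c^\infty(\mathbb R^n)\subset\mathcal B^\gamma$ with $\|f\|_p=1$. Dyadic dilations normalized in $L^p$ preserve the $\mathcal B^\gamma$ quasi-norm, so we may work with $f$ on $[-R,R]^n$, where $R$ is a large power of $2$. Put $f^*=|f|^{p-1}\operatorname{sgn}f$ and $q=p/(p-1)$.

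Given $m$ ridge directions, let $\rho_j$ be the uniform probability measure on a segment from $0$ of length $R/(2m)$, orthogonal to the $j$th direction. For large $R$, the function

$$v=f^**(\delta_0-\rho_1)*\dots*(\delta_0-\rho_m)$$

is supported in the cube. It annihilates all ridge functions with these directions. Moreover,

$$\|v-f^*\|_q\le2^m\max_j\|f^**\rho_j\|_q\le C_mR^{-1/p},$$

uniformly in the directions. By Hölder's inequality, the distance from $f$ to the sums of $m$ ridge functions is at least $1/2$ for large $R$. We may take $c=1/(2\|f\|_{\mathcal B^\gamma})$. ■

## V. Conclusion

For $n\ge2$ and $1<p<\infty$, we have characterized the $p$-admissible activations that make Sigma–Pi networks dense in $L^p(\mathbb R^n)$. For smooth nonpolynomial activations satisfying (5), one hidden layer also attains the polynomial rates of adaptive wavelet approximation. Two questions remain open here. For $p=1$, Theorem 1 decides whether a nonzero integrable network exists, but it does not decide density. We also give no lower bounds for Sigma–Pi networks to match Corollary 5.
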